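# The admixture horizon: how much of a hybrid population's history can be recovered when only its present generation is sampled

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanistic models of admixture describe a hybrid population by the contributions that it receives from its sources in each generation. These contributions are often estimated by approximate Bayesian computation (ABC), after the history has been restricted to a family with few parameters. We ask whether the data determine a history that varies freely between generations, and how far into the past. For the model of Verdu and Rosenberg with recurrent gene flow, we prove that the present distribution of admixture fractions determines the contributions in every generation. However, the number of generations that can be estimated from $n$ individuals typed at $L$ unlinked markers is, up to constant factors,
$$\min\{L,\ \log L+\sqrt{\log n},\ \log n\}.$$
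With a panel of moderate size, reaching back $g$ generations therefore takes $e^{\Theta(g^2)}$ individuals. No method can do with fewer, and ABC with $O(g)$ summary statistics attains this order. Linked markers extend the horizon to order $\log n$, the best possible for any genetic data. The main tool is a logarithmic convexity inequality, in time, for the difference between two histories.

## 1 Introduction

Individuals in a hybrid population differ in the fraction of their ancestry that comes from each source. The distribution of these fractions is shaped by every past generation of gene flow, and a main purpose of modeling it is to learn that past.

Buzbas and Rosenberg (2013) developed approximate approximate Bayesian computation (AABC) for models that are costly to simulate. Their data example was an admixture process lasting 771 generations, with contributions held constant over time. They closed by asking how the simulation effort should depend on the number of parameters. If contributions can vary, each generation adds two parameters, and another question comes first: how many of them can the data determine?

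### 1.1 The admixture literature

Verdu and Rosenberg (2011) introduced the model studied here. They derived recursions for the distribution and moments of the admixture fraction, and showed that the variance can separate histories with the same mean. Simulation-based inference for the model has been developed by Buzbas and Verdu (2018), Fortes-Lima et al. (2021), and Mooney et al. (2023).

Models with recombination connect admixture history to ancestry tracts (Gravel 2012), to moments of ancestry proportions (Liang and Nielsen 2014), and to linkage disequilibrium at two and three loci (Loh et al. 2013; Liang and Nielsen 2016). Carmi et al. (2015) documented the difficulty of distinguishing one admixture wave from two, and Dousson Lys et al. (2026) studied shared pedigrees in finite populations.

For histories of population *size* and structure, there is a theory of what can be learned. It includes identifiability results (Myers et al. 2008; Bhaskar and Song 2014) and information bounds (Kim et al. 2015; Terhorst and Song 2015; Kim et al. 2018).

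### 1.2 A limitation of existing theory

To our knowledge, no such theory exists for the generation-by-generation contributions in the admixture model. The moment recursions compute the distribution from the history, but do not show that this computation can be reversed. Consequently, when an ABC analysis reveals little about some generation, it is unclear whether the remedy is more simulations, better summary statistics, more markers, or more individuals.

### 1.3 Our contribution

We prove that a history of recurrent gene flow is identifiable, and we find matching upper and lower bounds on the number of generations that can be estimated. We call this number the *horizon*. We also give a set of summary statistics with which ABC reaches the horizon for panels of moderate size, and we bound the number of simulations that it needs.

The proofs adapt several known ideas. Logarithmic convexity is a classical tool for evolution equations run backward in time (Agmon and Nirenberg 1963). Moment matching is standard for binomial mixtures (Tian et al. 2017), and the Borsuk–Ulam theorem was used to match moments by Hardt and Price (2015). The use of a third linked locus is due to Liang and Nielsen (2016). The new steps are a method for separating the newest migrants from the hybrid population, using complex zeros of a generating function, and a convexity inequality that controls the accumulation of error over generations.

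## 2 Review of the admixture model

We number generations backward from the present, generation 0. Each hybrid individual in generation $j-1$ has two parents. They come independently from source A, source B, or the hybrid population of generation $j$, with probabilities $a_j$, $b_j$, and $h_j=1-a_j-b_j$. The *history* is $\theta=(\theta_j)_{j\ge1}$, where $\theta_j=(a_j,b_j)$. We write
$$|\theta_j-\theta_j'|=\max(|a_j-a_j'|,\,|b_j-b_j'|).$$
The population is infinite, so pedigrees are independent trees. Finite populations with a founding time are considered in Section 4.

Fix $\kappa\in(0,1/3)$ and an integer $q\ge1$. Let $\Theta$ be the set of histories in which

- $h_j\ge\kappa$ for all $j$, and
- in any $q$ consecutive generations, each source contributes at least $\kappa$ at least once.

No other relation between generations is assumed. Throughout, $c$ and $C$ are positive constants that can change from line to line. They depend only on $\kappa$, $q$, and the marker constant $\gamma$ defined below. An ancestral lineage stays in the hybrid population for $k$ generations with probability
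$$h_j\cdots h_{j+k-1}\le C\lambda^k,\qquad \lambda=(1-\kappa)^{1/q}<1. \tag{1}$$

The *admixture fraction* of an individual is the probability, given its pedigree, that a uniformly chosen ancestral lineage ends in A. It equals 1 in A, 0 in B, and the mean of the parental fractions in a hybrid. Let $X$ be the fraction of a present-day hybrid, and let $Y_j$ be that of a generation-$j$ parent, of any origin. Put $G_0(z)=Ee^{zX}$ and $G_j(z)=Ee^{zY_j}$. With the convention $a_0=b_0=0$ and $h_0=1$,
$$G_j(z)=a_je^z+b_j+h_j\,G_{j+1}(z/2)^2,\qquad j\ge0. \tag{2}$$

The data are the genotypes of $n\ge2$ individuals at $L$ biallelic markers, which are unlinked except in Section 3.3. The sources are in Hardy–Weinberg and linkage equilibrium. Their allele frequencies are known and satisfy $|f_{A\ell}-f_{B\ell}|\ge\gamma>0$. By Mendelian segregation, a gamete from a parent with fraction $y$ carries the reference allele with probability $f_{B\ell}+(f_{A\ell}-f_{B\ell})y$, independently across markers.

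If individual $i$ has $K_{i\ell}$ reference alleles at marker $\ell$, define
$$Z_{i\ell}=\frac{K_{i\ell}/2-f_{B\ell}}{f_{A\ell}-f_{B\ell}},\qquad s_k=\frac1n\sum_{i=1}^nZ_{i1}\cdots Z_{ik}\quad(k\le L). \tag{3}$$
Given the pedigree of individual $i$, the $Z_{i\ell}$ are independent, have mean $X_i$, and are bounded by $1/\gamma$. Hence $s_k$ is unbiased for $EX^k$, with terms bounded by $\gamma^{-k}$.

## 3 The admixture horizon

### 3.1 What the distribution of admixture fractions determines

Primes denote quantities under a second history $\theta'$. Let $\mathcal W(X,X')$ be the 1-Wasserstein distance between the laws of $X$ and $X'$, and let $x_+=\max(x,0)$.

**Theorem 1.** *Let $\theta,\theta'\in\Theta$ and $g\ge1$.*

*(a) We have $|\theta_g-\theta'_g|\le C^g\,\mathcal W(X,X')$. In particular, the law of $X$ determines the whole history.*

*(b) If each of the first $k$ moments of $X$ and $X'$ differs by at most $\epsilon\in[0,1]$, then*
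$$|\theta_g-\theta'_g|\le C\exp\Big\{-\Big(\min\{\sqrt{\log(1/\epsilon)},\,ck\}-Cg\Big)_+^2\Big\}.$$

*(c) If the histories agree in all generations older than $g$, and their first $\lceil Cg\rceil$ moments are equal, then $\theta=\theta'$. Equality of the first $2g-1$ moments does not imply this conclusion.*

The proof is in Appendix 1. The intuition comes from equation (2). Its last term is a square, so all zeros of that term are multiple. This property determines which multiples of $e^z$ and $1$ must be subtracted from $G_j$. We can then take a square root and step back one generation.

Each step doubles the region of the complex plane on which $G_0$ must be known, whereas a few moments describe $G_0$ only near the origin. Part (b) rests on a second observation. If the difference between two histories grows by a large factor in one backward step, it must grow by a comparable factor in the next. Because the difference is bounded, rapid growth is impossible.

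### 3.2 The number of generations that can be estimated

Define
$$H=H(n,L)=\min\{L,\ \log L+\sqrt{\log n},\ \log n\}.$$

**Theorem 2.**

*(a) There is an estimator $\hat\theta$, using unphased genotypes, such that*
$$\sup_{\theta\in\Theta}E\max_{g\le cH}|\hat\theta_g-\theta_g|\le Ce^{-cH}.$$

*(b) For every $g\ge CH$, there are $\theta,\theta'\in\Theta$ with $|\theta_g-\theta'_g|\ge(1-3\kappa)/2$ whose data distributions are within total variation distance $1/n$. This is true even for phased data.*

*(c) If $L\ge\log n$, then each fixed $\theta_g$ can be estimated with expected error at most $C_gn^{-1/2}$, uniformly on $\Theta$, where $C_g$ may depend on $g$.*

The proof is in Appendix 2. By part (b), every estimator misses $\theta_g$ by at least $(1-3\kappa)/4$, with probability at least $(1-1/n)/2$, under one of the two histories. Thus $H$ is the order of the horizon. Solving for $n$ gives three regimes when $g$ is large.

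| Unlinked markers | Individuals needed to recover the last $g$ generations |
|---|---|
| $L\le 2g-1$ | No number suffices |
| $Cg\le L\le e^{cg}$ | $e^{\Theta(g^2)}$ |
| $L\ge e^{Cg}$ | $e^{\Theta(g)}$ |

The square in the middle row has a simple source. An ancestor $g$ generations ago carries weight $2^{-g}$. If two ancestral distributions share $k$ moments, their difference reaches the present at order about $2^{-gk}$. A block of $g$ older generations has enough free parameters to match $k\approx2g$ moments. Part (a) shows that, up to a constant in the exponent, no history is hidden more effectively than this.

### 3.3 Linked markers

**Theorem 3.** *Suppose instead that $L\ge\log n$ markers are equally spaced along one chromosome of fixed positive map length, with crossovers forming a Poisson process. Allow constants to depend on the map length. There is an estimator, using unphased genotypes, with*
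$$\sup_{\theta\in\Theta}E\max_{g\le c\log n}|\hat\theta_g-\theta_g|\le Cn^{-c}.$$
*For $g\ge C\log n$, the conclusion of Theorem 2(b) holds even if the complete genomes and pedigrees of the $n$ individuals are observed.*

The proof is in Appendix 3. For $\log n\le L\le e^{\sqrt{\log n}}$, placing the same number of markers on one chromosome therefore squares the order of the horizon.

### 3.4 An ABC algorithm

Let $\pi$ be any prior on $\Theta$. Rejection ABC draws $m$ histories from $\pi$ and simulates a data set for each. It accepts a history if each of its statistics $s_1,\dots,s_k$ is within $\epsilon$ of the observed value. A data set can be simulated by tracing its $2nL$ gene lineages backward. By (1), this takes $O(nL)$ expected steps, however old the population is.

**Theorem 4.** *There are constants $C_0,\dots,C_3$ such that the following holds for every $g\ge1$ and every $\pi$. Let*
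$$\epsilon=e^{-C_0g^2},\qquad k=\lceil C_1g\rceil\le L,\qquad n\ge e^{C_2g^2},\qquad m=\lceil e^{C_3g^3}\rceil,$$
*and let the true history $\theta$ be drawn from $\pi$. With probability at least $1-e^{-g}$, some history is accepted, and every accepted $\theta'$ satisfies $\max_{j\le g}|\theta'_j-\theta_j|\le e^{-g^2}$.*

The proof is in Appendix 4. The budget $m$ depends on the number of generations sought, and not on the total number of parameters, which is infinite.

## 4 Applications

### 4.1 Example 1: A panel of 100 unlinked markers

The lower bound is explicit. For integers $J\ge0$ and $p\ge1$, and every $g\ge J+p$, Appendix 2 gives two histories with $|\theta_g-\theta'_g|\ge(1-3\kappa)/2$. Their data distributions are within total variation distance
$$\frac{4n\,2^J\,(L2^{-J})^{2p}}{(2p)!}. \tag{4}$$

*Results.* Let $L=100$. For $n=10^4$, taking $(J,p)=(9,4)$ makes (4) smaller than $0.002$. No generation from the 13th back can then be reliably estimated over $\Theta$. For $n=10^{10}$, taking $(J,p)=(10,5)$ gives the same conclusion from the 15th generation back.

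### 4.2 Example 2: A finite population with a founding time

Suppose that the hybrid population has $N$ individuals and was founded $t$ generations ago, and that its subsequent history agrees with a member of $\Theta$. Trace the $2nL$ sampled gene lineages backward. They behave as in Section 2 unless two distinct parental choices select the same hybrid individual, or a lineage reaches the founding. By (1) and a union bound, the two models can be coupled except with probability
$$C(nL)^2/N+CnL\lambda^t. \tag{5}$$

*Results.* Theorem 2(b) holds with twice (5) added to the distance. Theorem 2(a) holds for every $N\ge n$ once $t\ge C\log n$. To see this, retain only $n'=\lfloor n^{1/5}\rfloor$ individuals and $L'=\min(L,n')$ markers. Then (5) is $O(n^{-1/5})$, and $H(n',L')\ge cH(n,L)$ for large $n$.

Very young populations are a true exception to identifiability. Let $a_j=b_j$ throughout, with founding at $h_3=0$. The choices $(h_1,h_2)=(1/2,\,4/5)$ and $(49/100,\,6/7)$ both give $Y_1$ the probabilities $(59,24,34,24,59)/200$ on $\{0,\frac14,\frac12,\frac34,1\}$. They therefore give the same law of $X$.

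## 5 Discussion

Under recurrent gene flow, the distribution of admixture fractions contains the entire history, but a sample reveals only a short part of it. Each recent generation can be estimated at the usual $n^{-1/2}$ rate, with no parametric model for the older ones. Beyond the horizon, no choice of summary statistics, tolerance, or simulation method gives reliable estimates for all histories. A uniform guarantee for older generations requires further assumptions, such as constant contributions.

Our results have limits. The horizon is determined only up to constants, and those in the upper bounds come from compactness and are not explicit. The lower bounds concern the worst case over $\Theta$. The class $\Theta$ excludes a single pulse followed by permanent isolation, and we treat source frequencies as known. We have not shown that the budget in Theorem 4 is optimal. Two natural next problems are the leading constant of the horizon and the lower bound when $N$ is comparable to $n$.

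## Appendix 1: Proof of Theorem 1

Write $\|f\|_r=\max_{|z|\le r}|f(z)|$. We use the classical theorems of Hurwitz and Montel, and Hadamard's factorization and three-circles theorems. We also use Wiener's theorem: the Fourier coefficients of an atomless finite measure on the circle tend to zero in mean square.

### Preliminaries

The law of $Y_1$ has three properties. They hold for every $Y_j$, because $\Theta$ is invariant under shifts.

1. *It has mass at least $\kappa^{2^q}$ at each of 0 and 1.* Choose $i\le q$ with $b_i\ge\kappa$. Let all ancestors more recent than generation $i$ be hybrid, and all those in generation $i$ be from B. The case of A is symmetric.

2. *It has infinitely many atoms.* Whenever $a_i>0$, there is an atom at $2^{1-i}$. It arises when one chain of hybrid ancestors ends in A in generation $i$ and all side branches have fraction 0.

3. *It gives mass at most $(1-\kappa)^{\lfloor k/q\rfloor}$ to $(0,2^{-k})$, and likewise to $(1-2^{-k},1)$.* The first event requires the pedigree to continue for $k$ generations without an ancestor from A.

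Let $\mathcal S$ be the set of functions $uG_1+u'G_1'$, where $\theta,\theta'\in\Theta$ and $u,u'\in[\sqrt\kappa,1]$. The set $\Theta$ is compact in the product topology. By (1), truncating a pedigree at depth $k$ changes $Y_1$ by at most $C\lambda^k$ in mean. Hence $G_1$ is continuous in $\theta$, and $\mathcal S$ is compact under locally uniform convergence.

**Lemma 1.** *Let $\sigma$ be a finite positive measure on $[0,1]$ with infinitely many atoms, one of them at 0. The zeros of $S(z)=\int e^{zx}\,d\sigma(x)$ are not contained in any set $\Lambda=z_0+\pi i\mathbb Z$.*

*Proof.* Suppose that they are. Write $S=A+B$, where $A(z)=\sum_\nu w_\nu e^{zx_\nu}$ comes from the atoms.

Fix $k$. The positive integers $p$ with $|e^{2\pi ipx_\nu}-1|<1/k$ for all $\nu\le k$ have positive lower density. Indeed, divide the $k$-torus into finitely many small cells. A fixed fraction of the integers $1,\dots,M$ fall in one cell, and their differences have the required property. By Wiener's theorem, the integers with $|B^{(l)}(2\pi ip)|<1/k$ for all $l\le k$ have density one. Choose $p_k$ in both sets, and put $A_k(z)=A(z+2\pi ip_k)$.

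Then $A_k-A\to0$ uniformly on vertical strips. The functions $B(z+2\pi ip_k)$ are locally bounded and their Taylor coefficients tend to zero, so they tend to zero locally uniformly. Hence $S(z+2\pi ip_k)\to A(z)$ locally uniformly. By Hurwitz's theorem, the zeros of $A$ lie in $\Lambda$. So do those of each $A_k$.

We claim that $A_k$ and $A$ have the same zeros, with multiplicity, for large $k$. Otherwise, along a subsequence, their orders of vanishing differ at points $\zeta_k\in\Lambda$. Along a further subsequence, $A(\zeta_k+z)$ and $A_k(\zeta_k+z)$ converge locally uniformly to a common limit. This limit is not identically zero, because $A(z)\to\sigma\{0\}>0$ as $\operatorname{Re}z\to-\infty$, uniformly in $\operatorname{Im}z$. By Hurwitz's theorem, the two functions eventually have equally many zeros in a small disc about 0. Their only possible zero there is 0 itself, a contradiction.

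Hadamard factorization now gives $A_k/A=e^{\alpha z+\beta}$ for large $k$. This ratio tends to 1 as $z\to-\infty$, so it is identically 1. Thus $p_kx_\nu$ is an integer for every $\nu$, and $\sigma$ has finitely many atoms, a contradiction. ∎

**Lemma 2.** *There are $R\ge1$ and $C$ such that, for all $S\in\mathcal S$, all real $\alpha,\beta$, and all entire $f$,*
$$\max(|\alpha|,|\beta|)\le C\,\|\alpha e^z+\beta+S(z/2)f(z)\|_R.$$

*Proof.* Otherwise, there are $S_k,f_k,\alpha_k,\beta_k$ with $\max(|\alpha_k|,|\beta_k|)=1$ for which the norm at radius $k$ is at most $1/k$. Pass to a subsequence with $S_k\to S\in\mathcal S$ and $(\alpha_k,\beta_k)\to(\alpha,\beta)\ne(0,0)$. Every zero $\zeta$ of $S$ is a limit of zeros $\zeta_k$ of $S_k$. Evaluating at $z=2\zeta_k$ and taking the limit gives $\alpha e^{2\zeta}+\beta=0$. All zeros of $S$ therefore lie in a set $z_0+\pi i\mathbb Z$. By properties 1 and 2, this contradicts Lemma 1. ∎

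**Lemma 3.** *Fix $0<\rho_1<\rho_2$. There is $c>0$ such that, for every $S\in\mathcal S$ and $w\in\mathbb C$, some circle $|z-w|=\rho\in[\rho_1,\rho_2]$ has $|S(z)|\ge c\,e^{(\operatorname{Re}w)_+}$ at all of its points.*

*Proof.* Properties 1 and 3 give $x_0,c_0>0$ such that every $S\in\mathcal S$ satisfies
$$|S(z)|\ge c_0\ \ (\operatorname{Re}z\le-x_0),\qquad |S(z)|\ge c_0e^{\operatorname{Re}z}\ \ (\operatorname{Re}z\ge x_0).$$
The functions $z\mapsto S(w+z)e^{-(\operatorname{Re}w)_+}$ are bounded by $2e^{|z|}$. Each has modulus at least $c_0$ at one of the points $\pm x_0$. Their closure is thus compact and excludes the zero function.

Each member of the closure is zero-free on some circle about 0 with radius in $[\rho_1,\rho_2]$. A positive lower bound on that circle persists in a neighborhood of the member. A finite cover completes the proof. ∎

### The difference between two histories

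Put $\Delta_j=G_j-G_j'$ and $d_j=|\theta_j-\theta_j'|$, with $d_0=0$. Factoring the difference of squares in (2) gives the exact identity
$$\Delta_j(2z)=(a_j-a_j')e^{2z}+(b_j-b_j')+S_j(z)F_j(z), \tag{6}$$
where
$$S_j=\sqrt{h_j}\,G_{j+1}+\sqrt{h'_j}\,G'_{j+1}\in\mathcal S,\qquad F_j=\sqrt{h_j}\,\Delta_{j+1}+\big(\sqrt{h_j}-\sqrt{h_j'}\big)G'_{j+1}.$$
Here $h_j\ge\kappa$ and $|\sqrt{h_j}-\sqrt{h_j'}|\le d_j/\sqrt\kappa$. Lemma 2 gives
$$d_j\le C\|\Delta_j\|_R. \tag{7}$$

### Part (a)

Let $[f]_r=\max_{|z|\le r}|f(z)|e^{-(\operatorname{Re}z)_+}$. Take $r\ge R$ and $|w|\le r$. Use Lemma 3 to choose a circle about $w$ for $S_j$, with radius in $[1/2,1]$. On this circle, (6) and (7) give
$$|F_j(z)|\le C[\Delta_j]_{2r+2}\,e^{(\operatorname{Re}w)_+}.$$
By the maximum principle, the same bound holds at $w$. Since $|G'_{j+1}(w)|\le e^{(\operatorname{Re}w)_+}$, we obtain $[\Delta_{j+1}]_r\le C[\Delta_j]_{2r+2}$, with $C$ independent of $r$. Iterating and using (7),
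$$d_g\le C^g\,[\Delta_0]_{2^g(R+2)}. \tag{8}$$
On $[0,1]$, the function $x\mapsto e^{zx}$ has Lipschitz constant $|z|e^{(\operatorname{Re}z)_+}$. Therefore $[\Delta_0]_r\le r\,\mathcal W(X,X')$, which proves (a).

### Logarithmic convexity

Let $r_0=R$. By Lemma 3 with $w=0$, choose $r_{j+1}\in[R,3R/2]$ so that $|S_j|\ge c$ on $|z|=r_{j+1}$. Define
$$U_j=\max_{i\le j}\|\Delta_i\|_{r_i},\qquad \tau_j=\log(2r_{j+1}/r_j)\in[\log\tfrac43,\ \log3].$$
Dividing (6) by $S_j$ on the chosen circle, and using (7), gives
$$\|\Delta_{j+1}\|_{r_{j+1}}\le C\|\Delta_j\|_{2r_{j+1}}. \tag{9}$$
In the other direction, (6) gives $\|\Delta_j\|_{2r}\le C(d_j+\|\Delta_{j+1}\|_r)$ for $r\le3R$. Applying this bound once and then twice, with (7),
$$\|\Delta_j\|_{2r_{j+1}}\le CU_{j+1},\qquad \|\Delta_j\|_{4r_{j+2}}\le CU_{j+2}. \tag{10}$$

Apply the three-circles theorem to $\Delta_j$ at the radii $r_j<2r_{j+1}<4r_{j+2}$. With $\omega=\tau_{j+1}/(\tau_j+\tau_{j+1})$, inequalities (9) and (10) give $\|\Delta_{j+1}\|_{r_{j+1}}\le CU_j^\omega U_{j+2}^{1-\omega}$. Since $U_j\le U_{j+2}$, it follows that
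$$U_{j+1}\le C\,U_j^{\omega}\,U_{j+2}^{1-\omega}. \tag{11}$$

If $U_0=0$, then $\theta=\theta'$ by (8). Assume that $U_0>0$, and define the growth rates
$$\phi_j=\tau_j^{-1}\log(U_{j+1}/U_j)\ge0.$$
Taking logarithms in (11) gives $\frac{\tau_j\tau_{j+1}}{\tau_j+\tau_{j+1}}(\phi_j-\phi_{j+1})\le\log C$. Hence, for a constant $K$,
$$\phi_{j+1}\ge\phi_j-K. \tag{12}$$

Every $U_j$ is smaller than $\bar U=3e^{3R/2}$. Put $v_j=\log(\bar U/U_j)>0$. By (12),
$$v_j\ge\sum_{i\ge0}\tau_{j+i}\phi_{j+i}\ge\log\tfrac43\sum_{i\ge0}(\phi_j-iK)_+\ge c\,\phi_j^2. \tag{13}$$
Thus $v_j-v_{j+1}=\tau_j\phi_j\le C\sqrt{v_j}$, and so $\sqrt{v_j}-\sqrt{v_{j+1}}\le C$. Summing over $j$ and using (7),
$$d_g\le Ce^{-v_g}\le C\exp\{-(\sqrt{v_0}-Cg)_+^2\}. \tag{14}$$

### Parts (b) and (c)

Let $P$ be the Taylor polynomial of $\Delta_0$ of degree $k$. The moment assumption gives $\|P\|_{3R}\le C\epsilon$. The Schwarz lemma gives $\|\Delta_0-P\|_R\le2^{-k}\|\Delta_0-P\|_{2r_1}$. By (10),
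$$U_0\le C\epsilon+C2^{-k}U_1. \tag{15}$$

At least one term on the right is at least $U_0/2$. If it is the first, then $\sqrt{v_0}\ge\sqrt{\log(1/\epsilon)}-C$. If it is the second, then $\phi_0\ge ck-C$, and (13) gives $\sqrt{v_0}\ge ck-C$. Substitution in (14) proves (b).

In (c), $\Delta_j=0$ for $j>g$. Hence $\phi_g=0$, and (12) gives $\phi_0\le Kg$. But (15) with $\epsilon=0$ gives $\phi_0\ge ck-C$. These bounds are incompatible for $k\ge Cg$ with $C$ large, so $U_0=0$. The last assertion of (c) follows from the block construction in Appendix 2, with $p=g$ and no generations more recent than the block. ∎

## Appendix 2: Proof of Theorem 2

### Part (a)

Put $k=\min(L,\lfloor\sqrt{\log n}\rfloor)$ and $\nu=\min(n,L)$. Then $H\le2\max(k+1,\log\nu)$. We give two estimators and use the one corresponding to the larger of $k+1$ and $\log\nu$. The claim is trivial for bounded $H$.

First, choose $\hat\theta\in\Theta$ to minimize $\max_{l\le k}|s_l-E_\theta X^l|$. By Chebyshev's inequality, the value at the true history is at most $n^{-1/4}$, except with probability
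$$k\gamma^{-2k}n^{-1/2}\le Cn^{-1/4}.$$
On this event, the fitted and true moments differ by at most $2n^{-1/4}$. Theorem 1(b) then bounds the error by $Ce^{-ck^2}$ for all $g\le ck$.

Second, let $\hat X_i$ be the mean of $Z_{i1},\dots,Z_{iL}$, truncated to $[0,1]$. Then $E|\hat X_i-X_i|\le1/(\gamma\sqrt L)$. The empirical law of the $X_i$ has expected Wasserstein distance at most $1/(2\sqrt n)$ from the law of $X$. The empirical law of the $\hat X_i$ is therefore within $C\nu^{-1/2}$ of it in expectation. Choose $\hat\theta$ to minimize the Wasserstein distance to this empirical law. By Theorem 1(a),
$$E\max_{j\le g}|\hat\theta_j-\theta_j|\le C^g\nu^{-1/2},$$
which is at most $\nu^{-1/4}$ for $g\le c\log\nu$. This proves (a).

### Part (b)

Consider a block of $p$ consecutive generations, each with $(a_j,b_j)\in[\kappa,(1-\kappa)/2]^2$. Outside the block, set $a_j=b_j=h_j=1/3$. All such histories belong to $\Theta$.

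The block parameters fill a $2p$-dimensional cube. Map a point of its boundary to the first $2p-1$ moments of $Y_j$, where $j$ is the most recent generation of the block. This map is continuous and does not depend on the position of the block. The Borsuk–Ulam theorem states that a continuous map from $S^{2p-1}$ to $\mathbb R^{2p-1}$ takes equal values at some antipodal pair. We thus obtain two blocks with equal moments that differ by $(1-3\kappa)/2$ in their $i$th generation, for some $i\le p$.

Place the block at generations $J+1,\dots,J+p$, where $J=g-i\ge g-p$. The two histories then differ as required in generation $g$. For one sampled gamete, reveal the parent's pedigree through generation $J$. Its fraction is
$$Y_1=y_0+2^{-J}\sum_{l=1}^{\xi}Y^{(l)}_{J+1},\qquad \xi\le2^J.$$
The pair $(y_0,\xi)$ has the same law under both histories, and the $Y^{(l)}_{J+1}$ are independent copies of $Y_{J+1}$.

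For any set of haplotypes, let $\psi(y)$ be its probability given $Y_1=y$. Each of the $L$ marker laws is affine in $y$, with derivative of total mass at most 2 in absolute value. Hence $\psi$ is a polynomial of degree at most $L$, with $|\psi^{(2p)}|\le(2L)^{2p}$ on $[0,1]$.

Replace the copies of $Y_{J+1}$ one at a time by copies of $Y'_{J+1}$. At each step, expand about the value $1/2$ of the variable being replaced. Terms of degree at most $2p-1$ have equal expectations, so $E\psi$ changes by at most $2(L2^{-J})^{2p}/(2p)!$. Summing over at most $2^J$ replacements and $2n$ independent gametes proves (4). That bound decreases with $J$, so it applies to every $g\ge J+p$.

Three cases now cover the three terms of $H$.

1. If $2g>L$, take $p=g$. Then $\psi^{(2p)}=0$, and the data distributions are identical.

2. Let $p=\lceil\sqrt{\log_2(4n^2)}\rceil$. If $g\ge2\log_2L+2p$, then $J\ge2\log_2L+p$. The bound (4) is at most $4n2^{-p^2}\le1/n$.

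3. Let the histories equal $(1/3,1/3)$ except in generation $g$, where they take opposite corners of $[\kappa,(1-\kappa)/2]^2$. Trace each pedigree back until it enters the sources. The two samples can be coupled unless some pedigree includes a parent in generation $g$. The expected number of such parents is $2n(2/3)^{g-1}$, which is at most $1/n$ for $g\ge C\log n$.

### Part (c)

Put $r=2^g(R+2)$ and $\hat G(z)=1+\sum_{k=1}^Ls_kz^k/k!$. Then
$$E\|\hat G-G_0\|_r\le e^{r/\gamma}n^{-1/2}+e^{er}e^{-L}\le C_gn^{-1/2}.$$
Choose $\hat\theta$ to minimize $\|\hat G-G_0\|_r$ over $\Theta$, and apply (8). ∎

## Appendix 3: Proof of Theorem 3

The lower bound is case 3 of Appendix 2, which couples entire pedigrees.

**Recursions.** Take three markers in map order. Let $x$ and $y$ be the probabilities of no recombination in the two intervals. For the outer pair, this probability is $w=xy+(1-x)(1-y)$.

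Consider the three indicators of A-ancestry in a gamete from a generation-$j$ parent. Let $\mu_j$ be their mean, $V_j(x)$ the covariance of the first two, and $T_j(x,y)$ their joint third central moment. Put $e_j=\mu_{j+1}-\mu_j$. A hybrid parent recombines two independent gametes, so conditioning on the parent's origin gives
$$\begin{aligned}
\mu_j&=a_j+h_j\mu_{j+1},\\
V_j(x)&=V_j(0)+h_jxV_{j+1}(x),\\
T_j(x,y)&=\eta_j+e_j[V_j(x)+V_j(y)+V_j(w)]+h_jxy\,T_{j+1}(x,y).
\end{aligned} \tag{16}$$
Here $V_j(0)=a_j(1-\mu_j)^2+b_j\mu_j^2+h_je_j^2$, and the $\eta_j$ are uniformly bounded numbers independent of $x$ and $y$.

Choose $\delta>0$ with $\lambda(1+2\delta)^2<1$. Choose an open convex neighborhood $\Omega\subset\mathbb C$ of $[0,1]$ such that $|x|,|y|,|w|<1+\delta$ on $\Omega^2$. By (1) and (16), $V_j$ is holomorphic on $|x|<1+2\delta$, and $T_j$ is holomorphic on $\Omega^2$. Both are bounded there, uniformly in $j$ and $\theta$.

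**Inversion.** Evaluating (16) at particular points gives
$$e_j=\frac{T_j(1,0)-T_j(\frac12,0)}{V_j(1)+V_j(0)-2V_j(\frac12)},\qquad h_j=\frac{V_j(1)-V_j(0)}{\mu_{j+1}(1-\mu_{j+1})}. \tag{17}$$
Both denominators are at least $c$. For the second, use property 1 of Appendix 1. For the first, note that $V_j$ has nonnegative Taylor coefficients. One of those of degrees $2,\dots,q+1$ is at least $c$, because A contributes at least $\kappa$ within any $q$ generations.

Thus $(\mu_j,V_j,T_j)$ determines, in turn, $e_j$, $\mu_{j+1}$, $h_j$, $a_j$, and $\eta_j=T_j(0,0)-e_j[2V_j(0)+V_j(1)]$. Each of these maps is Lipschitz in the values used. Fix a compact convex neighborhood $\Omega_0\subset\Omega$ of $[0,1]$, and let
$$D_j=|\mu_j-\mu_j'|+\|V_j-V_j'\|_{1+\delta}+\max_{\Omega_0^2}|T_j-T_j'|.$$
Solve (16) for $V_{j+1}$ on $|x|=1+\delta$, and for $T_{j+1}$ on $\partial\Omega_0\times\partial\Omega_0$. On these sets, $h_jx$ and $h_jxy$ are bounded away from zero. The maximum principle gives $d_j+D_{j+1}\le CD_j$. Hence $d_g\le C^gD_1$.

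**Estimation.** At distinct markers, the variables $Z_{i\ell}$ have mean $\mu_1$, covariance $V_1/2$, and joint third central moment $T_1/4$. Use a central marker and markers on either side of it. Since $L\ge\log n$, we can select $O(\log n)$ available values for each of $x$ and $y$ that are $C/\log n$-dense in a fixed interval $I\subset(1/2,1)$.

By Chebyshev's inequality, sample moments estimate $\mu_1$, $V_1$, and $T_1$ on this grid to within $n^{-1/4}$, except with probability $Cn^{-1/4}$. Let $\theta'\in\Theta$ minimize the largest discrepancy from these estimates. Its functions are then within $2n^{-1/4}$ of the true ones on the grid.

It remains to extend this bound. Let $f$ be holomorphic and bounded by $C$ on one of the domains above, with $|f|\le Cn^{-c_1}$ on the one-dimensional grid. Shorten $I$ so that its length is at most a quarter of its distance to the boundary of the domain. Interpolate $f$ at $k=\lfloor c\log n\rfloor$ grid points in $I$, separated by at least $|I|/(2k)$. This is possible for small $c$.

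On $I$, the absolute values of the Lagrange basis polynomials sum to at most $(4k)^{k-1}/(k-1)!\le(4e)^k$. Cauchy's estimate bounds the interpolation remainder by $C2^{-k}$. For small $c$, it follows that $|f|\le Cn^{-c_2}$ on $I$.

The two-constants theorem states that a holomorphic function bounded by $M$ on a domain, and by $\epsilon$ on a slit, is bounded by $\epsilon^\omega M^{1-\omega}$, where $\omega$ is the harmonic measure of the slit. It gives $|f|\le Cn^{-c_3}$ on any fixed compact subset of the domain.

Apply this argument to $V_1-V_1'$, and to $T_1-T_1'$ in each variable in turn. We obtain $D_1\le Cn^{-c}$. After decreasing $c$, we conclude that $d_g\le Cn^{-c}$ for all $g\le c\log n$. ∎

## Appendix 4: Proof of Theorem 4

By Theorem 1(b), choose $C_0$ and $C_1$ so that agreement of the first $k$ moments to within $3\epsilon$ implies $\max_{j\le g}d_j\le e^{-g^2}$.

The summary vectors lie in $[-\gamma^{-k},\gamma^{-k}]^k$. Partition this cube into $Q\le(3\gamma^{-k}/\epsilon)^k\le e^{Cg^3}$ cells of side at most $\epsilon$. The observed vector and the $m$ simulated vectors are exchangeable, and at most $Q$ of them can be alone in their cells. The observed vector is therefore alone with probability at most $Q/(m+1)$. For large $C_3$, this is at most $e^{-g}/2$. If it is not alone, some history is accepted.

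By Hoeffding's inequality, all statistics in all $m+1$ data sets are within $\epsilon$ of the moments that they estimate, except with probability
$$2(m+1)k\exp(-n\epsilon^2\gamma^{2k}/2).$$
For large $C_2$, this is also at most $e^{-g}/2$. On the remaining event, every accepted history has its first $k$ moments within $3\epsilon$ of the true ones. ∎
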